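# Minibatch Variable Elimination for Intractable Plated Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor variable elimination gives exact inference in a plated factor graph unless two plates cross, in which case it gives no answer. We determine how accurately the remaining graphs can be solved. Choose any set of factors that meets every crossing, and let $\Lambda$ be their total logarithmic strength. For each fixed $\varepsilon$, in linear time, one can estimate the log partition function to within $\varepsilon\Lambda$ and sample from a distribution within KL divergence $\varepsilon\Lambda$ of the posterior. All other factors are unrestricted. The key result is that a minibatch of $\operatorname{poly}(1/\varepsilon)$ indices per plate determines the marginal likelihood of a directed plated model to this accuracy, provided each variable is eliminated at its own temperature. We prove a matching lower bound for every graph. With bounded factors and plates of size $n$, the best polynomial-time error is $n^{\alpha}/(\log n)^{\Theta(1)}$ for an explicit integer $\alpha$, unless 3-SAT has randomized subexponential algorithms.

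## 1 Introduction

Plates describe repeated structure in a graphical model. Obermeyer et al. (2019) introduced plated factor graphs and an exact algorithm for them, tensor variable elimination (TVE). They showed that TVE succeeds precisely when the graph avoids one forbidden minor, and that exact inference is otherwise intractable.

The excluded models are common. A model with a latent variable per user, a latent variable per item and an observation per pair already contains the minor. So does a tractable hierarchy after one factor is added between two crossed branches. The fallback suggested by Obermeyer et al. is to unroll a plate at exponential cost. In practice one subsamples the plates and fits a variational approximation, without a guarantee.

It is not clear that any guarantee should exist. A variable may lie in several plates, so the unrolled graph can be sparse. Different variables have different numbers of copies, so their entropies live on different scales. The tractable part of the model may also contain hard constraints, and may far outweigh the part that makes it intractable.

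In this work we prove three results.

1. In every directed plated model with bounded log likelihoods, a minibatch of constant size determines the log marginal likelihood per observation to any fixed accuracy. The prior is arbitrary (Theorem 1).
2. Every plated factor graph has a linear-time approximation scheme for estimation and for posterior sampling. The error is charged only to factors whose removal would let TVE succeed (Theorem 2).
3. For every graph, the resulting exponent of the error is optimal (Theorem 3).

Thus the tractable/intractable dichotomy refines to a classification of all plated factor graphs by the accuracy attainable in polynomial time.

## 2 Related Work

Subsampling is well understood for dense constraint satisfaction problems, in which each variable has one index (Alon et al., 2003; Barak et al., 2011a; Bernasconi et al., 2026). For dense Markov random fields, Risteski (2016) and Jain et al. (2019) approximate the free energy by convex hierarchies, and Jain et al. (2018) show that it can be estimated from polynomially many sampled variables. Long and Servedio (2010) prove hardness for restricted Boltzmann machines (RBMs). For the RBM itself, our estimation bounds are essentially known from this literature. The dense bounds do not reach general plates. In Example 3.2 below, the error bound of Jain et al. (2018) is at least of order $\varepsilon n^{9/2}$, while the log partition function is $O(n^3)$.

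Optimization over variables with several indices appears in property testing. Karpinski and Markó (2015) transfer colorings from a sampled hypergraph to the whole hypergraph, with tower-type bounds. Their Lemma 4.1 is the closest forerunner of our Lemma A.1. Carenini and Seth (2026) obtain polynomial bounds for estimating the distance to a testable graph property. These results concern optima of bounded objectives. Inference additionally requires entropy at several scales and priors of unbounded strength.

Our proofs use several established ideas. Conditioning on a few variables to decorrelate the rest is the pinning, or correlation rounding, method (Montanari, 2008; Barak et al., 2011b; Raghavendra and Tan, 2012). Risteski (2016) applied it to free energies. Generating an array in order of increasing arity follows the representation of Aldous (1981) and Hoover (1979). Rescaling a minibatch is standard in stochastic variational inference (Hoffman et al., 2013), and elimination with a separate temperature per variable is the weighted summation of Liu and Ihler (2011).

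## 3 Model: Crossings and Cuts

**Definition 1** (Obermeyer et al., 2019). A *plated factor graph* $G=(V,F,E,P)$ is a factor graph in which each node $z$ has a set of plates $P(z)\subseteq B$, with $P(v)\subseteq P(f)$ whenever $(v,f)\in E$.

Given plate sizes $M$, node $z$ has one copy for each index tuple in $\Omega_z=\prod_{b\in P(z)}[M(b)]$. Each copy of a factor has its own nonnegative table $f_\omega$, applied to the copies of its variables with matching indices. Write
$$N_z=|\Omega_z|,\qquad N=\sum_z N_z,\qquad Z=\sum_x\prod_{f}\prod_{\omega\in\Omega_f}f_\omega(x).$$
We assume $Z>0$ and call the normalized distribution $p$ the posterior.

Throughout, $G$ is fixed, $d=|B|$, and variables take at most $q\ge2$ values. Accuracy parameters lie in $(0,1/2]$. Constants and polynomials may depend on $G$ only. An operation is an arithmetic step, an exponential or logarithm, or a biased coin flip.

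**Definition 2.** A *crossing* is a path between variables $u,w$ for which there are plates $a\in P(u)\setminus P(w)$ and $b\in P(w)\setminus P(u)$ such that every internal node lies in both $a$ and $b$. A *cut* is a set $S$ of factors with positive tables that contains a factor of every crossing. Its *strength* is
$$\Lambda=\sum_{f\in S}N_f\,\max_{\omega}\log\frac{\max f_\omega}{\min f_\omega}.$$

A crossing is the forbidden minor of Obermeyer et al. written as a path. Their Theorem 1 says that TVE succeeds if and only if there is no crossing.

**Example 3.1.** An RBM has variables $X_i,Y_j$ and a factor $f_{ij}(X_i,Y_j)$. The path $X,f,Y$ is a crossing.

**Example 3.2.** Take variables $X_{ij},Y_{jk},W_{ik}$ and a factor $f_{ijk}$ on all three. With plates of size $n$, the unrolled graph has $3n^2$ variables, and only $n^3$ of their $\Theta(n^6)$ triples interact.

**Example 3.3.** Take variables $U_i,Y_{ij},W_j$ and factors $f_{ij}(U_i,Y_{ij})$ and $g_{ijk}(Y_{ij},W_j)$. If $f$ has entries in $[1,2]$, then $\{f\}$ is a cut of strength $O(n^2)$, whatever the $n^3$ tables of $g$ contain.

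We will reduce every graph to the following form.

**Definition 3.** A *directed plated model* has variables $v_1,\dots,v_\ell$ and a prior
$$\mu(x)=\prod_{j=1}^{\ell}\ \prod_{\omega\in\Omega_{v_j}}\mu_{j,\omega}(x_{j,\omega}\mid\text{parents}).$$
The parents of $v_j$ are earlier variables whose plates are among those of $v_j$, and each copy sees the parent copies with matching indices. The conditional tables are arbitrary. The model also has likelihood factors $f$ with entries in $[e^{-\beta_f},1]$. We set
$$Z=\mathbb E_\mu\prod_{f,\omega}f_\omega,\qquad \Lambda=\sum_f\beta_fN_f,$$
and exclude the trivial case $\Lambda=0$.

## 4 Inference: Minibatch Variable Elimination

We first give an estimator for directed plated models. We then combine it with TVE to handle all graphs, and show that its error exponent cannot be improved.

### 4.1 An algorithm for minibatch variable elimination

An *$s$-batch* $I$ chooses an index $I(b,i)\in[M(b)]$ for each *site* $(b,i)\in B\times[s]$. It is *uniform* if the choices are independent and uniform. A batch induces a model with all plate sizes $s$, in which the copy at position $e$ inherits the table at $I(e)$. Write $\mu^I$ for the induced prior, and give node $z$ the weight
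$$w_z=N_z/s^{|P(z)|}.$$

> **Algorithm 1** MinibatchVariableElimination
>
> **input** a directed plated model and a batch size $s$.
>
> 1. Draw a uniform $s$-batch $I$.
> 2. Let $L_\ell(y)=\sum_f w_f\sum_{e\in[s]^{P(f)}}\log f_{I(e)}(y)$.
> 3. For $j=\ell,\dots,1$, let
> $$L_{j-1}(y_{<j})=w_{v_j}\log\ \mathbb E_{y_j\sim\mu^I(\cdot\mid y_{<j})}\exp\!\big(L_j(y_{\le j})/w_{v_j}\big).$$
>
> **return** $L_0$.

The expectations are computed by enumeration, at a cost independent of $M$. For an RBM with equal plate sizes, both variables have the same weight, and $L_0$ is a rescaled free energy as in Jain et al. (2018). In general the weights differ and act as separate temperatures.

**Theorem 1.** *There is $n_0=\operatorname{poly}(\log q/\varepsilon)$ such that, for every directed plated model, if $s$ and all plate sizes are at least $n_0$, then*
$$\Pr\big[\,|L_0-\log Z|>\varepsilon\Lambda\,\big]\le 2e^{-s/n_0}.$$

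*Proof sketch* (see Appendix A.1). Exact elimination across a crossing creates a message that depends on a whole plate at once. We show that this message is uniformly close to an average of functions of small batches, and that such averages are approximately closed under elimination. The main difficulty is that the posterior on a batch may overfit that batch. We rule this out by turning batch posteriors into a distribution on the full model with nearly the same variational value. ∎

### 4.2 Complexity of approximate inference

TVE converts the factors outside a cut into the prior of a directed plated model. Since Theorem 1 places no condition on the prior, these factors contribute no error.

**Theorem 2.** *Let $G$ be any plated factor graph, with any plate sizes, and let $S$ be a cut of strength $\Lambda$. Using $N\cdot2^{\operatorname{poly}(\log q/\varepsilon)}$ operations, one can*

*(a) estimate $\log Z$ to within $\varepsilon\Lambda$ with probability at least $0.99$, and*

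*(b) draw a sample from a distribution $\nu$ with $\mathrm{KL}(\nu\,\|\,p)\le\varepsilon\Lambda$.*

*Proof.* See Appendix A.2. ∎

We call these tasks *estimation* and *sampling* with error $\varepsilon\Lambda$. The sample always satisfies every hard constraint, since the divergence is finite.

For the converse, let all variables be binary and all plates have size $n$. Mark each factor as *bounded*, with rational entries in $[1,2]$, or *free*, with arbitrary nonnegative rational entries.

**Definition 4.** The *level* of a factor $f$ is $|P(f)|$ if it is bounded and $\infty$ if it is free. The *crossing exponent* of a marked graph that has a crossing is
$$\alpha=\max_{\text{crossings }\pi}\ \min_{f\in\pi}\ \operatorname{level}(f).$$

With all factors bounded, Examples 3.1, 3.2 and 3.3 have exponents $2$, $3$ and $2$.

**Theorem 3.** *Let $G$ be a marked graph with a crossing and $\alpha<\infty$. The following hold for estimation and for sampling.*

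*(a) For some $c>0$, error $n^\alpha/(\log n)^c$ is achievable in randomized polynomial time.*

*(b) If error $n^{\alpha-\delta}$ is achievable in randomized polynomial time for some $\delta>0$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(c) For every $\gamma>0$ there is $C$ such that, if error $n^\alpha/(\log n)^C$ is achievable in randomized polynomial time, then satisfiability of a 3-CNF formula $\varphi$ can be decided in randomized time $2^{O(|\varphi|^\gamma)}$.*

*If $\alpha=\infty$, no error polynomial in $n$ is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof sketch* (see Appendix A.3). The factors of level at most $\alpha$ form a cut, which gives (a). For the lower bounds, take a shortest crossing whose factors all have level at least $\alpha$. Its interior can be summed out exactly. A flow argument shows that the result is an RBM of total strength $\Omega(n^\alpha)$, with signs of our choosing. ∎

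### 4.3 Maximum a posteriori inference

The sampler also solves the max-product problem. Raise all tables to the power $\beta=N\log q/(\varepsilon\Lambda)$, which multiplies the strength by $\beta$. The new posterior gives $x$ probability at most $(p(x)/\max p)^\beta$, and any distribution has entropy at most $N\log q$. Theorem 2(b) therefore yields a sample with
$$\mathbb E\log p(x)\ \ge\ \max_{x'}\log p(x')-2\varepsilon\Lambda .$$

## 5 Application to Probabilistic Programming

A discrete generative program with fixed plate structure and bounded log likelihoods is a directed plated model. Its strength is proportional to the number of observations.

Theorem 2(b) says that variational inference for such a program can be solved globally. In linear time one can sample from a guide whose evidence lower bound is within $O(\varepsilon)$ per observation of $\log Z$, however the plates overlap.

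Theorem 1 gives a corresponding statement about learning. Consider $K$ candidate parameter settings, each of strength at most $\Lambda$, and one batch of size $s\ge n_0\log(200K)$. By a union bound, with probability at least $0.99$ the setting that maximizes $L_0$ has log marginal likelihood within $2\varepsilon\Lambda$ of the best candidate on the full data.

## 6 Conclusion

Every plated factor graph admits approximate inference in linear time, with an error governed only by a cut of its crossings. The crossing exponent gives the exact power of $n$ in the best polynomial-time error.

These are worst-case complexity results, and we report no experiments. The degrees of our polynomials grow rapidly with the numbers of plates and variables. The sampling guarantee concerns the joint distribution and does not certify individual marginals. Finding practical batch sizes, and closing the gap between $c$ and $C$ in Theorem 3, remain open.

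## References

- Aldous, D. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.*, 1981.
- Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
- Barak, B., Hardt, M., Holenstein, T., and Steurer, D. Subsampling mathematical relaxations and average-case complexity. *SODA*, 2011a.
- Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011b.
- Bernasconi, M., Castiglioni, M., Celli, A., Farina, G., and Malavolta, G. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203, 2026.
- Carenini, G. and Seth, C. Testing implies distance estimation with polynomial loss. arXiv:2611.04276, 2026.
- Griffiths, R. Correlations in Ising ferromagnets I. *J. Math. Phys.*, 1967.
- Hoffman, M., Blei, D., Wang, C., and Paisley, J. Stochastic variational inference. *JMLR*, 2013.
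- Hoover, D. Relations on probability spaces and arrays of random variables. Preprint, IAS, 1979.
- Jain, V., Koehler, F., and Mossel, E. The vertex sample complexity of free energy is polynomial. *COLT*, 2018.
- Jain, V., Koehler, F., and Risteski, A. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.
- Karpinski, M. and Markó, R. Explicit bounds for nondeterministically testable hypergraph parameters. arXiv:1509.03046, 2015.
- Liu, Q. and Ihler, A. Bounding the partition function using Hölder's inequality. *ICML*, 2011.
- Long, P. and Servedio, R. Restricted Boltzmann machines are hard to approximately evaluate or simulate. *ICML*, 2010.
- Montanari, A. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- Obermeyer, F., Bingham, E., Jankowiak, M., Chiu, J., Pradhan, N., Rush, A., and Goodman, N. Tensor variable elimination for plated factor graphs. *ICML*, 2019.
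- Raghavendra, P. and Tan, N. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- Risteski, A. How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods. *COLT*, 2016.
- Roth, R. and Viswanathan, K. On the hardness of decoding the Gale–Berlekamp code. *IEEE Trans. Inf. Theory*, 2008.

## A Proofs

### A.1 Proof of Theorem 1

We first show how to extend a rule for labeling batches to the whole model. We then eliminate one variable, and finally all of them.

For an assignment $x$ and a batch $J$, let $x\circ J$ be the assignment that $x$ induces on the batch. If $I$ is an $s$-batch and $K$ is a $t$-batch of the induced model, then $I\circ K$ is a $t$-batch. It is uniform when $I$ is uniform and $K$ is a fixed injective batch. A uniform $t$-batch fails to be injective with probability at most $dt^2/\min_bM(b)$.

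#### Extending a labeling

Fix a set of plates $P\subseteq B$. A *face* is a set of sites with at most one site from each plate of $P$ and none from other plates. A *global face* is defined in the same way from pairs $(b,i)$ with $i\in[M(b)]$. Batches map faces to global faces.

An *array of rank $k\le|P|$* gives one of at most $q$ labels to each face of size at most $k$. Faces of size exactly $k$ are *top faces*. The array of rank $-1$ is empty. For a global array $X$, put $(X\circ J)_e=X_{J(e)}$.

**Definition 5.** A *labeler* of size $s$ takes an $s$-batch $I$ and returns a random array $Y$ on its sites. We require that, for uniform $I$, the law of $(I,Y)$ is invariant under permuting the sites within each plate.

Given a labeler of rank $k$, an integer $t$ and an accuracy $\varepsilon$, we construct a random global array $X$. For $k=-1$ there is nothing to do. Otherwise put
$$\delta=\varepsilon/4,\qquad D=(t+1)^d,\qquad m=\lceil D\log q/\delta^2\rceil .$$
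Fix any default distribution $\mu_\omega$ on labels for each global top face $\omega$.

1. **Pin.** Choose $r$ uniformly from $\{0,t,\dots,(m-1)t\}$. Let $R$ consist of the last $r$ sites of each plate, and draw their indices $\rho=I|_R$ uniformly.

2. **Regroup.** For each face $e$ disjoint from $R$ with $|e|<k$, let
$$Y'_e=(Y_{e\cup g}:\ g\subseteq R,\ e\cup g\text{ a face of size at most }k).$$
Given $(r,\rho)$, this is a labeler of rank $k-1$ and size $s-r$, with at most $q^{(mt+1)^d}$ labels.

3. **Recurse.** Apply the construction to this labeler with accuracy $\delta$, obtaining $X'$. For $|\omega|<k$, let $X_\omega$ be the $g=\emptyset$ component of $X'_\omega$.

4. **Fill.** Define the *contexts* of a top face $e$ disjoint from $R$ and of a global top face $\omega$ by
$$C_e=\big(r,\rho,I(e),(Y'_{e'})_{e'\subsetneq e}\big),\qquad c_\omega=\big(r,\rho,\omega,(X'_{\omega'})_{\omega'\subsetneq\omega}\big).$$
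Draw the top entries independently, with $X_\omega\sim\hat\kappa(\cdot\mid c_\omega)$ for the kernel $\hat\kappa$ defined next.

Let $\kappa(\cdot\mid c)$ be the law of $Y_e$ given $C_e=c$. By invariance, it does not depend on which face $e$ on the given plates is used. The kernel $\hat\kappa$ is a truncated rejection sampler for $\kappa$. In one trial, set $I$ on $R\cup e$ as prescribed by $c$, draw its other indices uniformly, call the labeler, and return $Y_e$ if $C_e=c$. After $\lceil DW/\delta\rceil$ failed trials, where $W=q^{(mt+2)^d}$, draw from $\mu_\omega$ instead.

Thus $\hat\kappa(\cdot\mid c)$ is a mixture of $\kappa(\cdot\mid c)$ and $\mu_\omega$. It equals $\mu_\omega$ if $c$ has probability zero.

Let $T$ consist of the first $t$ sites of each plate.

**Lemma A.1.** *There is $s_0=\operatorname{poly}(t\log q/\varepsilon)$, with $r\le s_0$, such that the following holds when $s$ and all plate sizes are at least $s_0$. For an independent uniform $t$-batch $J$, the laws of*
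$$\big(J,\ X\circ J,\ (c_{J(e)})_e\big)\qquad\text{and}\qquad\big(I|_T,\ Y|_T,\ (C_e)_e\big),$$
*where $e$ ranges over the top faces in $T$, are within total variation distance $\varepsilon$. Entries of $X$ can be generated on demand, each with $2^{\operatorname{poly}(t\log q/\varepsilon)}$ calls to the labeler.*

*Proof.* We use induction on $k$. The case $k=-1$ is trivial. Let $s_0$ be the sum of $(m+1)t$, $\lceil dt^2/\delta\rceil$ and the bound for the recursive call. The recursion has depth at most $d+1$, so $s_0$ is polynomial.

Put $\mathcal W=(r,\rho,I|_T,Y'|_T)$. It records the indices on $R\cup T$ and all labels inside $R\cup T$ except those of the top faces in $T$. Likewise, $C_e$ records the indices on $R\cup e$ and all labels inside $R\cup e$ except $Y_e$. In particular $\mathcal W$ determines each $C_e$.

For a top face $e$ in $T$, take $j$ further sites from each plate. Let $\eta_e(j)$ be the entropy of $Y_e$ given all indices and all other labels on these sites together with $e$. By invariance, the choice of sites does not matter. The function $\eta_e$ is nonincreasing, with values in $[0,\log q]$.

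For fixed $r$,
$$
\begin{aligned}
\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}\big((Y_e)_e\mid\mathcal W\big)\,\Big\|\,\bigotimes_e\kappa(\cdot\mid C_e)\Big)
&=\sum_e\mathrm{Ent}(Y_e\mid C_e)-\mathrm{Ent}\big((Y_e)_e\mid\mathcal W\big)\\
&\le\sum_e\Big[\mathrm{Ent}(Y_e\mid C_e)-\mathrm{Ent}\big(Y_e\mid\mathcal W,(Y_{e'})_{e'\ne e}\big)\Big]\\
&\le\sum_e\big[\eta_e(r)-\eta_e(r+t)\big].
\end{aligned}
$$
The last step holds because $R\cup T$ consists of $e$ and at most $r+t$ further sites per plate.

There are at most $D$ faces in $T$. Averaging over $r$, the bound telescopes to at most $D\log q/m\le\delta^2$. By Pinsker's inequality, redrawing the $Y_e$ independently from $\kappa(\cdot\mid C_e)$ changes the law of $(\mathcal W,(Y_e)_e)$ by at most $\delta$.

Next replace $\kappa$ by $\hat\kappa$. Given $r$ and the indices on $R\cup e$, the context takes at most $W$ values, say with probabilities $\pi_i$. The rejection sampler fails with probability
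$$\sum_i\pi_i(1-\pi_i)^{\lceil DW/\delta\rceil}\le\delta/D,$$
since $\pi(1-\pi)^j\le1/j$. Over all faces, this replacement costs at most $\delta$.

By induction, $(r,\rho,J,X'\circ J)$ is within $\delta$ of $\mathcal W$. Applying the same kernels to both does not increase the distance. Finally, when $J$ is injective, distinct top faces have distinct images, so the entries $X_{J(e)}$ are independent draws from these kernels. Injectivity fails with probability at most $\delta$. The four errors sum to $\varepsilon$.

An entry of $X$ needs at most $2^d$ entries of $X'$ and one run of the rejection sampler. Storing entries as they are generated gives the stated cost. ∎

#### Eliminating one variable

Consider one variable with plate set $P$. Let $k=|P|$, let $\Omega$ index its copies, and let $\mu=\bigotimes_{\omega\in\Omega}\mu_\omega$ be any product prior.

A *local function of order $t$* is a function $h(J,y)\in[-1,0]$ of a $t$-batch $J$ and an assignment $y$ on that batch. Its *average* is $H(x)=\mathbb E_J\,h(J,x\circ J)$. For a temperature $\tau>0$, define
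$$\mathrm{Val}(\nu)=\mathbb E_\nu H-\frac{\tau}{|\Omega|}\mathrm{KL}(\nu\|\mu),\qquad
\Phi=\frac{\tau}{|\Omega|}\log\mathbb E_\mu\exp\frac{|\Omega|H}{\tau}.$$
The Gibbs variational principle gives $\Phi=\max_\nu\mathrm{Val}(\nu)$.

For an $s$-batch $I$, the corresponding quantities are
$$H^I(y)=\mathbb E_K\,h(I\circ K,y\circ K),\qquad
\Phi(I)=\frac{\tau}{s^k}\log\mathbb E_{\mu^I}\exp\frac{s^kH^I}{\tau},$$
where $K$ is a uniform $t$-batch of the induced model. Both $\Phi$ and $\Phi(I)$ lie in $[-1,0]$.

**Lemma A.2.** *There is $s=s(t,q,\varepsilon)=\operatorname{poly}(t\log q/\varepsilon)$, with $s\ge t$, such that the following holds when all plate sizes are at least $4ds^2/\varepsilon$. For every $h,\mu,\tau$ there is a distribution $\nu$ with*
$$\Phi-\varepsilon\ \le\ \mathbb E_I\Phi(I)\ \le\ \mathrm{Val}(\nu)+\varepsilon\ \le\ \Phi+\varepsilon .$$
*One can sample from $\nu$ with $|\Omega|\cdot2^{\operatorname{poly}(t\log q/\varepsilon)}$ operations and evaluations of $h$.*

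*Proof.* Let $\delta=\varepsilon/(4t^d)$, take $s_0$ from Lemma A.1 at accuracy $\delta$, and put $s=\lceil8d(t^2+s_0)/\varepsilon\rceil$. The third inequality is the variational principle.

*First inequality.* Let $x\sim\nu^*$, where $\nu^*$ maximizes $\mathrm{Val}$. For injective $I$, let $\nu^I$ be the law of $x\circ I$. Then
$$\Phi(I)\ge\mathbb E_x\,H^I(x\circ I)-\tau s^{-k}\,\mathrm{KL}(\nu^I\|\mu^I).$$
A uniform injective batch contains each copy with probability $s^k/|\Omega|$. Shearer's inequality therefore gives $\mathbb E_I\,\mathrm{Ent}(\nu^I)\ge s^k\,\mathrm{Ent}(\nu^*)/|\Omega|$. Since $\log\mu$ is a sum over copies, it follows that
$$s^{-k}\,\mathbb E_I\,\mathrm{KL}(\nu^I\|\mu^I)\le\mathrm{KL}(\nu^*\|\mu)/|\Omega| .$$

For an unconditioned uniform batch, $\mathbb E_IH^I(x\circ I)$ is within $dt^2/s$ of $H(x)$. Conditioning on injectivity changes this expectation, and that of $\Phi(I)$, by at most $\varepsilon/4$ each. Hence
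$$\mathbb E_I\Phi(I)\ge\Phi-dt^2/s-\varepsilon/2\ge\Phi-\varepsilon.$$

*Second inequality.* Define a labeler of rank $k$ by drawing its top entries from the batch posterior
$$g^I(y)\propto\mu^I(y)\exp\big(s^kH^I(y)/\tau\big)$$
and giving all other faces a constant label. This rule commutes with permutations of sites. We have
$$\mathbb E_I\Phi(I)=\mathbb E\,H^I(Y)-\Delta,\qquad \Delta=\tau s^{-k}\,\mathbb E_I\mathrm{KL}(g^I\|\mu^I).$$
Here $\Delta\le1$, since $H^I\le0$ and $\Phi(I)\ge-1$.

Apply Lemma A.1 with the priors $\mu_\omega$ as defaults, and let $\nu$ be the law of the top entries of $X$. By that lemma and invariance,
$$\mathbb E_\nu H\ \ge\ \mathbb E\,h(I|_T,Y|_T)-\delta\ \ge\ \mathbb E\,H^I(Y)-\delta-dt^2/s.\tag{1}$$

It remains to bound the divergence of $\nu$ from the prior. For a context $c$ with global face $\omega$, let
$$\operatorname{cost}(c)=\tau\,\mathrm{KL}\big(\hat\kappa(\cdot\mid c)\,\|\,\mu_\omega\big).$$

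We first bound this cost uniformly. Changing one entry of $y$ changes $H^I$ by at most $(t/s)^k$, which bounds the probability that $K$ covers that entry. So the law of $Y_e$ given $I$ and all other entries has density at most $\exp(t^k/\tau)$ with respect to $\mu_{I(e)}$. The kernel $\hat\kappa(\cdot\mid c)$ is a mixture of $\mu_\omega$ and such laws with $I(e)=\omega$. It has the same density bound, and therefore
$$0\le\operatorname{cost}(c)\le t^k\quad\text{for every }c.\tag{2}$$
This bound depends on neither the prior nor the temperature.

We next bound the mean cost. Fix $r$, and call a top face *pinned* if it meets $R$. The chain rule, followed by superadditivity of divergence from a product measure, gives
$$\mathbb E_I\mathrm{KL}(g^I\|\mu^I)\ge\sum_{e\text{ unpinned}}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_e\mid I,\text{pinned entries})\,\|\,\mu_{I(e)}\big).$$
The context $C_e$ is a function of $I$ and the pinned entries, and it determines $I(e)$. By convexity, each summand is at least $\mathbb E\,\mathrm{KL}(\kappa(\cdot\mid C_e)\|\mu_{I(e)})$. By convexity again, this is at least $\mathbb E\operatorname{cost}(C_e)/\tau$. There are $(s-r)^k$ unpinned faces, all with the same mean cost. Using $r\le s_0$ and averaging over $r$,
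$$\mathbb E\operatorname{cost}(C_e)\le\Delta\,(1-s_0/s)^{-k}\le\Delta+2ds_0/s.\tag{3}$$

Given $(r,\rho,X')$, the top entries of $X$ are independent. For a fixed top face $e$ in $T$, the image $J(e)$ is uniform in $\Omega$. Convexity, then Lemma A.1 with (2) and (3), gives
$$\frac{\tau}{|\Omega|}\mathrm{KL}(\nu\|\mu)\le\mathbb E\operatorname{cost}(c_{J(e)})\le\Delta+2ds_0/s+t^k\delta.\tag{4}$$
Subtracting (4) from (1),
$$\mathrm{Val}(\nu)\ge\mathbb E_I\Phi(I)-(1+t^k)\delta-2d(t^2+s_0)/s\ge\mathbb E_I\Phi(I)-\varepsilon.$$

One call to the labeler takes at most $q^{s^k}s^{dt}$ evaluations of $h$. The cost of sampling follows from Lemma A.1. ∎

#### Eliminating all variables

*Proof of Theorem 1.* Put $\delta=\varepsilon/(2\ell+2)$ and $\tau_j=N_{v_j}/\Lambda$. The exact messages, divided by $\Lambda$, are
$$\Psi_\ell(x)=\frac1\Lambda\sum_{f,\omega}\log f_\omega(x),\qquad
\Psi_{j-1}(x_{<j})=\frac1\Lambda\log\mathbb E_{x_j\sim\mu(\cdot\mid x_{<j})}e^{\Lambda\Psi_j(x_{\le j})}.$$
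Thus $\Psi_0=\Lambda^{-1}\log Z$.

We construct local functions $h_j$ of the first $j$ variables, with orders $t_j$ and averages $H_j$. Let $t_\ell=1$ and
$$h_\ell(J,y)=\Lambda^{-1}\sum_fN_f\log f_J(y),$$
where $f_J$ is the copy of $f$ selected by $J$. This function lies in $[-1,0]$, and $H_\ell=\Psi_\ell$.

Given $h_j$, let $t_{j-1}=s(t_j,q,\delta)$ and $k=|P(v_j)|$. For a $t_{j-1}$-batch $I$, define
$$h_{j-1}(I,y_{<j})=\frac{\tau_j}{t_{j-1}^k}\log\ \mathbb E_{y_j\sim\mu^I(\cdot\mid y_{<j})}\exp\Big(\frac{t_{j-1}^k}{\tau_j}\,\mathbb E_K\,h_j(I\circ K,y_{\le j}\circ K)\Big).\tag{5}$$
This again lies in $[-1,0]$. Since $\ell$ is fixed, $t_0=\operatorname{poly}(\log q/\varepsilon)$. Set $n_0=\lceil4dt_0^2/\delta^2\rceil$.

Fix $x_{<j}$. The prior of $x_j$ is then a product measure, and $(J,y)\mapsto h_j(J,x_{<j}\circ J,y)$ is a local function. For these data, $\Phi(I)=h_{j-1}(I,x_{<j}\circ I)$, because the parents of a copy in the batch are also in the batch. Lemma A.2 gives
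$$\Big|\frac1\Lambda\log\mathbb E_{x_j\sim\mu(\cdot\mid x_{<j})}e^{\Lambda H_j(x_{\le j})}-H_{j-1}(x_{<j})\Big|\le\delta\quad\text{for all }x_{<j}.$$
Elimination does not increase distances in the supremum norm. By induction,
$$|\Psi_0-H_0|\le\ell\delta.\tag{6}$$

Now fix the $s$-batch $I$ drawn by Algorithm 1. Repeat this argument inside the induced model, keeping the same temperatures $\tau_j$ and starting from the local function $(K,y)\mapsto h_\ell(I\circ K,y)$. This is allowed because $s\ge n_0$.

By (5), the resulting local functions are $(K,y)\mapsto h_j(I\circ K,y)$. The first of them has average $L_\ell/\Lambda$. Since $\tau_j/s^{|P(v_j)|}=w_{v_j}/\Lambda$, exact elimination at these temperatures produces the messages $L_j/\Lambda$. Therefore
$$|L_0/\Lambda-U(I)|\le\ell\delta,\qquad\text{where }U(I)=\mathbb E_K\,h_0(I\circ K).\tag{7}$$

Finally, $|\mathbb E\,U-H_0|\le dt_0^2/s\le\delta$. Changing one of the $ds$ indices of $I$ changes $U$ by at most $t_0/s$. McDiarmid's inequality gives
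$$\Pr\big[|U-\mathbb E\,U|>\delta\big]\le2\exp\big(-2\delta^2s/(dt_0^2)\big)\le2e^{-s/n_0}.$$
Outside this event, (6) and (7) give $|L_0-\log Z|\le(2\ell+2)\delta\Lambda=\varepsilon\Lambda$. ∎

### A.2 Proof of Theorem 2

*Reduction to a directed model.* Delete $S$ and attach a constant unary factor to every variable. The resulting graph has no crossing, so TVE succeeds on it. It takes $Nq^{O(1)}$ operations and returns some $Z_0>0$.

Each step of TVE multiplies factors with a common plate set and sums out a group of variables with that same plate set. Dividing the product by the sum gives a conditional distribution of the group. Where the sum is zero, use the uniform distribution. The conditioning variables are eliminated later, and their plates are among those of the group.

Treat each group as one variable with at most $q^{|V|}$ values, and reverse the elimination order. These conditionals form a prior $\mu$ as in Definition 3. By telescoping, the product of the factors outside $S$ equals $Z_0\mu$.

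Divide each table in $S$ by its maximum and use the results as likelihood factors. This directed model has strength $\Lambda$ and posterior $p$. Its log partition function differs from $\log Z$ by a known constant. If $\Lambda=0$, both tasks are now solved exactly.

*Small plates.* Suppose $M(b)<n_0$. Merge the copies of each variable along $b$ into a vector, and multiply tables along $b$, computing entries on demand. This removes $b$, preserves $p$ and $\Lambda$, and multiplies $\log q$ by less than $n_0$. Update $n_0$ and repeat.

After at most $d$ rounds, every remaining plate has size at least $n_0$. Both $n_0$ and the new $\log q$ are polynomial in the original $\log q/\varepsilon$. If no plate remains, use enumeration.

*Estimation.* Run Algorithm 1 with $s=6n_0$ and apply Theorem 1.

*Sampling.* Use the functions $h_j$ of Appendix A.1. By (5), each can be evaluated in $2^{\operatorname{poly}(\log q/\varepsilon)}$ operations. For $j=1,\dots,\ell$, having drawn $x_{<j}$, draw $x_j$ from the distribution $\nu_j(\cdot\mid x_{<j})$ that Lemma A.2 provides for $H_j(x_{<j},\cdot)$. That lemma gives
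$$\mathbb E_{x_j}H_j(x_{\le j})-\Lambda^{-1}\,\mathrm{KL}\big(\nu_j(\cdot\mid x_{<j})\,\|\,\mu(\cdot\mid x_{<j})\big)\ge H_{j-1}(x_{<j})-\delta.$$

Let $\nu$ be the law of the output. Take expectations, sum over $j$, and use the chain rule and (6):
$$\mathbb E_\nu\Psi_\ell-\Lambda^{-1}\mathrm{KL}(\nu\|\mu)\ge H_0-\ell\delta\ge\Psi_0-2\ell\delta.$$
Since $p=\mu\,e^{\Lambda(\Psi_\ell-\Psi_0)}$,
$$\mathrm{KL}(\nu\|p)=\Lambda\Psi_0-\Lambda\,\mathbb E_\nu\Psi_\ell+\mathrm{KL}(\nu\|\mu)\le2\ell\delta\Lambda\le\varepsilon\Lambda .$$
The total cost is $N\cdot2^{\operatorname{poly}(\log q/\varepsilon)}$. ∎

### A.3 Proof of Theorem 3

*Upper bound.* The factors of level at most $\alpha$ form a cut of strength at most $|F|n^\alpha$. Apply Theorem 2 with $\varepsilon=(\log n)^{-c}/|F|$. For small enough $c$, the number of operations is polynomial.

The bit complexity is polynomial too. TVE is exact over the rationals. All other weights are prior probabilities times exponentials of polynomially bounded numbers. Working to polynomially many bits, with zeros kept exact, changes the estimate and the output law by exponentially small amounts. Since $\log(1/p(x))$ is polynomially bounded on the support of $p$, the same holds for the divergence.

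For the lower bounds we use two published results.

- Computing $\operatorname{opt}(A)=m^{-2}\max_{\sigma,\sigma'\in\{\pm1\}^m}\sigma^{\mathsf T}A\sigma'$ for $A\in\{\pm1\}^{m\times m}$ is NP-hard (Roth and Viswanathan, 2008).
- In a ferromagnetic Ising model without external field, the correlation of two spins is nondecreasing in every coupling (Griffiths, 1967).

If the crossing exponent is infinite, let $\alpha$ below be any integer at least $d$. The argument for (b) then proves the last assertion of the theorem.

*Choosing a crossing.* Among crossings whose factors all have level at least $\alpha$, choose a shortest one,
$$u=v_0,\ f_1,\ v_1,\ \dots,\ f_k,\ v_k=w,$$
with plates $a,b$ as in Definition 2. Let $Q=P(u)\cup P(w)$. We claim that every internal node lies in all plates of $Q$.

Suppose $a'\in P(u)$, and let $v_i$ be the first internal variable outside $a'$. Every node strictly between $u$ and $v_i$ lies in both $a'$ and $b$. Also $b\in P(v_i)\setminus P(u)$. So this subpath is a shorter crossing, a contradiction. The same argument applies from $w$. Thus every internal variable lies in all of $Q$. Each $f_i$ is adjacent to an internal variable or to both $u$ and $w$, which proves the claim.

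It follows that $\alpha\ge|Q|$, since when the crossing exponent is finite some $f_i$ has level exactly $\alpha$.

*The tables.* Let variables take values $\pm1$, and set all factors off the path to $1$. Give a bounded factor $f_i$ the value $2$ when $v_{i-1}=v_i$ and $1$ otherwise. Give a free factor the $n^\alpha$-th power of this table, viewed as $n^\alpha$ parallel edges.

Given an $n\times n$ sign matrix $A$, replace $u$ by $A_{ij}u$ in each copy of $f_1$, where $i,j$ are that copy's indices in plates $a,b$.

Fix an index tuple $\omega\in[n]^Q$, and write $u_\omega,w_\omega,A_\omega$ for the entries it selects. The copies of internal nodes that extend $\omega$ form a ferromagnetic network $\Gamma$ with terminal spins $A_\omega u_\omega$ and $w_\omega$. By the claim, these networks are isomorphic and have disjoint interiors.

The sum over one interior is invariant under flipping both terminals. It is therefore proportional to $\exp(\theta A_\omega u_\omega w_\omega)$, where $\tanh\theta$ is the correlation of the terminals in $\Gamma$. Hence
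$$Z(A)=c_0\sum_{u,w}e^{\Theta\operatorname{val}(u,w)},\qquad
\operatorname{val}(u,w)=n^{-|Q|}\sum_\omega A_\omega u_\omega w_\omega,$$
where $\Theta=\theta n^{|Q|}$. Neither $c_0$ nor $\Theta$ depends on $A$.

*The effective strength.* Orient $\Gamma$ from $u$ to $w$. Choose uniformly the indices outside $Q$, and one parallel edge for each free factor. This selects a path of length $k$, and any given edge is used with probability at most $n^{|Q|-\alpha}$.

So $\Gamma$, with unit capacities, carries a flow of value $n^{\alpha-|Q|}$. By integrality of maximum flows, it contains that many edge-disjoint paths of length $k$.

Delete all other edges, and split internal vertices so that the paths become internally disjoint. Splitting a vertex amounts to lowering an infinite coupling to zero. By Griffiths' inequality, neither operation increases $\theta$.

One edge has correlation $1/3$, so one path has effective coupling $\operatorname{artanh}(3^{-k})\ge3^{-k}$. Parallel couplings add, and therefore
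$$\Theta\ge3^{-k}n^\alpha.\tag{8}$$

*Recovering the optimum.* Once the indices outside $\{a,b\}$ are fixed, $u$ depends only on the $a$-index and $w$ only on the $b$-index. Thus $\operatorname{val}\le\operatorname{opt}(A)$, with equality for assignments that repeat an optimal pair. There are at most $2n^{|Q|-1}\le2n^{\alpha-1}$ terminal spins, so
$$0\le\log Z(A)-\log c_0-\Theta\operatorname{opt}(A)\le2n^{\alpha-1}.\tag{9}$$

Given an $m\times m$ instance, take $n$ divisible by $2m$, and form $A$ by replacing each entry with a constant block. By bilinearity this preserves $\operatorname{opt}$, which is a multiple of $m^{-2}$. Let $A_1$ be the all-ones matrix and $A_2$ the blow-up of $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Their optima are $1$ and $1/2$.

Suppose we can estimate with error $\eta n^\alpha$, and let $\hat L$ denote the estimates. By (8) and (9), for small $\eta+1/n$,
$$1+\frac{\hat L(A)-\hat L(A_1)}{2\big(\hat L(A_1)-\hat L(A_2)\big)}=\operatorname{opt}(A)+O(\eta+1/n).$$

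Suppose instead that we can sample from $\nu$ with $\mathrm{KL}(\nu\|p)\le\eta n^\alpha$. The same bound holds for the marginals on $(u,w)$. The posterior probability of $(u,w)$ is at most $e^{-\Theta(\operatorname{opt}(A)-\operatorname{val}(u,w))}$, and the marginal of $\nu$ has entropy at most $2n^{\alpha-1}$. Therefore
$$\mathbb E_\nu\big[\operatorname{opt}(A)-\operatorname{val}(u,w)\big]\le\frac{\eta n^\alpha+2n^{\alpha-1}}{\Theta}=O(\eta+1/n).$$

In either case we recover $\operatorname{opt}(A)$ with probability at least $0.9$ once $\eta+1/n\le c_1/m^2$, for a small constant $c_1$. For estimation, round to the nearest multiple of $m^{-2}$. For sampling, round $\operatorname{val}(u,w)$ up to such a multiple and apply Markov's inequality.

For $\eta=n^{-\delta}$, a size $n$ polynomial in $m$ suffices. This proves (b).

For $\eta=(\log n)^{-C}$, a size $n=2^{O(m^{2/C})}$ suffices, and the reduction runs in time $2^{O(m^{2/C})}$. A formula $\varphi$ reduces to instances with $m\le|\varphi|^{O(1)}$. Taking $C$ large in terms of $\gamma$ proves (c). ∎
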